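\documentclass[authoryear,preprint,3p]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,enumitem}

\newcommand*{\rmd}{\mathrm{d}}
\newcommand*{\KL}{\mathrm{KL}}
\newcommand*{\reals}{\mathbb{R}}
\newcommand*{\nats}{\mathbb{N}}
\newcommand*{\cX}{\mathcal{X}}
\newcommand*{\cY}{\mathcal{Y}}
\newcommand*{\cZ}{\mathcal{Z}}
\newcommand*{\cM}{\mathcal{M}}
\newcommand*{\cC}{\mathcal{C}}
\newcommand*{\cN}{\mathcal{N}}
\newcommand*{\bG}{\mathbb{G}}
\newcommand*{\bz}{\mathbf{z}}
\newcommand*{\one}{\mathbf{1}}
\newcommand*{\id}{\mathrm{id}}
\newcommand*{\Alt}{\mathrm{Alt}}
\newcommand*{\rB}{\mathrm{B}}
\newcommand*{\fh}{\mathfrak{h}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}

\title{A Classification of Sequential Group Actions,\\ with Optimal Anytime-Valid Tests of Invariance}
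\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We classify the sequential actions of compact groups on data from a connected manifold, provided that they are smooth and do not depend on the order in which the observations are listed.
After a change of coordinates of a single observation, every such action permutes blocks of coordinates and is affine on one remaining block.
The resulting hypotheses about i.i.d.\ data are exactly the combinations of independence, symmetry and normality.
For each of them, a single conformal martingale grows at the optimal rate under every i.i.d.\ alternative with a density.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Let observations $X_1,X_2,\dots$ with values in a space $\cX$ arrive one at a time, and let a compact group $G_n$ act on the first $n$ of them, $X^n=(X_1,\dots,X_n)$. Consider the hypothesis
\begin{equation}\label{eq:null}
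\mathcal{H}_0:\quad \text{for every } n, \text{ the law of } X^n \text{ is invariant under } G_n .
\end{equation}
\citet{lardy} showed that if the groups act \emph{sequentially}, meaning roughly that $G_n$ is the part of $G_{n+1}$ that leaves the newest observation alone, then conformal prediction \citep{vovk} turns the data into independent uniform ranks. Betting on these ranks gives test martingales, and hence anytime-valid tests of \eqref{eq:null}. Their examples are symmetry of each observation \citep[see also][]{koning}, exchangeability, independence of several streams, normality, and the Gaussian linear model. The definition allows arbitrary nonlinear transformations of multivariate data, so it seems to promise many more. This paper determines which hypotheses it actually delivers.

We make two assumptions beyond theirs. The actions are smooth, with $\cX$ a connected manifold, and relabeling the observations does not change the group. Both hold in all the examples just named. Our main result, Theorem~\ref{thm:structure}, says that these examples are the only building blocks. There are coordinates $\cX\cong\cY_1\times\dots\times\cY_k\times V$, the same for every sample size, in which each transformation permutes the $\cY$-blocks of the observations, transforming them one at a time, and acts affinely on the $V$-blocks. Thus a sequential action can only combine several observations into one if it does so linearly. The theorem allows the groups to depend on covariates. From it we obtain a de Finetti theorem that lists all the resulting hypotheses (Theorem~\ref{thm:models}). On the real line there are four.

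The closest earlier results assume linearity. For real observations, \citet{freedman} and \citet{smith} characterized Gaussian mixtures by rotational invariance. \citet{banica} proved de Finetti theorems for the so-called easy groups of orthogonal matrices, and \citet{liu} showed that no further ones arise from groups between the permutation group and the orthogonal group. \citet{dutz} showed that randomization tests based on linear maps of a real sample can only test symmetry or Gaussianity, and observed that anything else requires nonlinear maps. In Theorem~\ref{thm:structure} linearity is a conclusion, and the decomposition into blocks has to be found. The known de Finetti theorems for other models \citep{diaconis} rest on sufficient statistics and do not say when a group is behind them.

The classification also settles the growth rate of the tests. The optimality theorem of \citet{lardy} with respect to the full data requires a known alternative under which the ranks are independent of the orbit. We show that one conformity score and one betting strategy, which depend on neither the groups nor the alternative, attain the best possible exponential rate against every i.i.d.\ alternative with a density (Theorem~\ref{thm:growth}).

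Section~\ref{sec:structure} defines the actions and classifies them, and Section~\ref{sec:models} identifies the hypotheses that they express. Section~\ref{sec:opt} treats optimality. Section~\ref{sec:app} gives applications, and Section~\ref{sec:disc} discusses the assumptions. The proofs are collected in \ref{app:proofs}.

\section{Sequential group actions and their structure}\label{sec:structure}

Throughout, $\cX$ is a connected smooth manifold of positive dimension without boundary, for instance $\reals^d$, an open interval or a sphere. To include regression, we let each observation carry a nonrandom covariate from an arbitrary set $\cZ$. If $\cZ$ has one element, we write $G_n$ for the group $G_{\bz}$ below.

\begin{definition}[Smooth order-free sequential action]\label{def:action}
For each $n$ and each $\bz=(z_1,\dots,z_n)\in\cZ^n$, let $G_{\bz}$ be a group of diffeomorphisms of $\cX^n$. We call the family a smooth order-free sequential action if the following hold.
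\begin{enumerate}[label=(\roman*)]
\item\label{it:smooth} Each $G_{\bz}$ is a compact Lie group (possibly finite) that acts smoothly.
\item\label{it:seq} For each $z\in\cZ$, a diffeomorphism $g$ of $\cX^n$ lies in $G_{\bz}$ if and only if $g\times\id$ lies in $G_{(\bz,z)}$.
\item\label{it:order} For each permutation $\pi$ of the $n$ observations, $\pi G_{\bz}\pi^{-1}=G_{\pi\bz}$.
\end{enumerate}
\end{definition}

Item~\ref{it:seq} is the sequential condition; it follows from Definition~1 of \citet{lardy}. Without covariates, item~\ref{it:order} holds whenever $G_n$ contains the permutations, and also when a fixed group acts separately on each observation. An example with covariates is the regression group $\{O\in\mathrm{O}(n):OZ=Z\}$, where $Z$ is the design matrix.

A diffeomorphism of a finite product of manifolds is \emph{monomial} if it sends each factor to some factor by a diffeomorphism. We call these diffeomorphisms its \emph{entries}. We write $\rB_n=\{\beta\in\mathrm{SO}(n):\beta\one=\one\}$ for the group of centered rotations, where $\one=(1,\dots,1)$. If $V$ is a vector space, $\beta\in\rB_n$ acts on $V^n$ by $(\beta v)_i=\sum_j\beta_{ij}v_j$.

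\begin{theorem}\label{thm:structure}
For every smooth order-free sequential action there are diffeomorphisms
\[
\cX\cong\cY_{z,1}\times\dots\times\cY_{z,k(z)}\times V_z,\qquad z\in\cZ,
\]
where $k(z)\ge0$, the $\cY_{z,j}$ are connected manifolds of positive dimension and $V_z$ is a possibly trivial vector space, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Every $g\in G_{\bz}$ is the product of a monomial map of $\prod_{i\le n}\prod_{j\le k(z_i)}\cY_{z_i,j}$ and an affine map of $\prod_{i\le n}V_{z_i}$.
\item Suppose that the groups contain the permutations of observations with equal covariates. Then $G_{(z,\dots,z)}$ contains the even permutations of the $n$ copies of each single block $\cY_{z,j}$, and the centered rotations of $V_z^n$, each acting trivially on the other blocks.
\end{enumerate}
\end{theorem}

Part~(a) bounds the groups from above. Part~(b) bounds them from below, closely enough to determine the invariant laws. No distribution enters the theorem, and the coordinates are global.

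The idea of the proof is to repeat a sample many times. The repeated sample is fixed by the permutations of the copies of one observation, and also by the conjugates of such permutations under a transformation $g$. Their derivatives are described by two projections of a tangent space. If the projections commute, commutators permute only a part of an observation, and this splits $\cX$ as a product. If they do not commute, they generate a full rotation group, and this makes a block into a vector space. Both steps pass from one tangent space to all of $\cX$, because an element of a compact group is determined by its value and derivative at one point.

\section{The hypotheses of invariance}\label{sec:models}

In this section and the next there are no covariates, and $G_n$ contains the permutations, so that the data are exchangeable under $\mathcal{H}_0$. The \emph{model} of the action is
\[
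\cM=\{\nu:\ \nu^{n}\text{ is $G_n$-invariant for all } n\},
\]
where $\nu$ ranges over all Borel probability measures on $\cX$. We write $\cY=\cY_1\times\dots\times\cY_k$.

\begin{theorem}\label{thm:models}
The hypothesis $\mathcal{H}_0$ consists of the mixtures of the laws $\nu^\infty$ with $\nu\in\cM$. In the coordinates of Theorem~\ref{thm:structure}, with a suitable origin and inner product on $V$,
\begin{equation}\label{eq:model}
\cM=\bigl\{\nu_1\otimes\dots\otimes\nu_k\otimes\cN(w,\Sigma):\ \nu_1\otimes\dots\otimes\nu_k\text{ is $K$-invariant},\ w\in L,\ \Sigma\in\cC,\ \Sigma\succeq0\bigr\}.
\end{equation}
Here $K$ is a compact Lie group of monomial maps of $\cY$ that acts smoothly, $\cC$ is a unital algebra of linear maps of $V$ that is closed under transposition, and $L\subseteq V$ is a subspace with $\cC L\subseteq L$. Conversely, every set of this form is the model of a smooth order-free sequential action that contains the permutations.
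\end{theorem}

In words, the blocks are independent, each $\cY$-block has a prescribed symmetry, certain $\cY$-blocks have the same distribution up to a known transformation, and the last block is Gaussian. The constraints on $\Sigma$ are those of the invariant normal models of \citet{andersson}.

\begin{corollary}\label{cor:line}
Let $\cX$ be an open interval. After a diffeomorphism onto $\reals$, the model $\cM$ consists of all distributions, of the distributions symmetric about zero, of the centered Gaussians, or of all Gaussians.
\end{corollary}

Indeed, there is only one block. If it is $V=\reals$, then $L$ is $\{0\}$ or $\reals$. Otherwise $K$ is trivial or generated by a decreasing involution $\sigma$, which becomes a change of sign in the coordinate $x-\sigma(x)$.

\section{Optimality}\label{sec:opt}

Let $A:\cX\to\reals$ be a Borel injection, which serves as the conformity score. Given $X^n$, let $\kappa_n$ be the law of $(gX^n)_n$ when $g$ is drawn from the Haar measure on $G_n$. The smoothed orbit rank is
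\[
R_n=\kappa_n\{A<A(X_n)\}+\theta_n\,\kappa_n\{A=A(X_n)\},
\]
where $\theta_1,\theta_2,\dots$ are uniform on $[0,1]$, independent of each other and of the data. Under $\mathcal{H}_0$ the $R_n$ are i.i.d.\ uniform \citep[Theorem~1]{lardy}. Divide $[0,1]$ into $2^j$ equal bins, let $N^{(j)}_{i}(r)$ count those of $R_1,\dots,R_{i}$ that lie in the bin of $r$, and put
\begin{equation}\label{eq:mart}
M_n=\sum_{j\ge1}2^{-j}M_n^{(j)},\qquad M_n^{(j)}=\prod_{i\le n}\frac{2^j\bigl(1+N^{(j)}_{i-1}(R_i)\bigr)}{i-1+2^j}.
\end{equation}
This is a test martingale in the filtration of the ranks, so rejecting when $M_n\ge1/\alpha$ is anytime valid at level $\alpha$. Histograms of ranks were used in this way by \citet{henzi}, and mixing over resolutions is a standard device of universal coding \citep{ryabko}. We say that a law on $\cX$ has a density if it is absolutely continuous in every chart.

\begin{theorem}\label{thm:growth}
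There is a Borel injection $A$, depending only on $\cX$, such that the following holds for every smooth order-free sequential action that contains the permutations. If the data are i.i.d.\ from a law $p$ with a density, then almost surely
\begin{equation}\label{eq:rate}
\lim_{n\to\infty}\frac1n\log M_n=\inf_{\nu\in\cM}\KL(p\,\|\,\nu)\in[0,\infty].
\end{equation}
The limit is positive unless $p\in\cM$. If $E_n\ge0$ are statistics of $X^n$ and external randomization with expectation at most one under $\mathcal{H}_0$, then $\limsup_n n^{-1}\log E_n$ is almost surely at most this limit.
\end{theorem}

The comparison includes all e-processes and all fixed-sample e-values. E-processes with optimal rates are known for very general i.i.d.\ nulls \citep{ram,degenne}. The point here is that reducing the data to orbit ranks loses nothing at this scale, whatever the group. The score must be chosen with some care, since natural scores can be blind to large departures from the null \citep{szabadvary}.

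\section{Applications}\label{sec:app}

\subsection{The exponential model}
\citet[Section~6.1]{lardy} offer the exponential distributions as a model outside their framework, because its natural symmetries do not form a compact group. Corollary~\ref{cor:line} excludes every other smooth order-free candidate as well: \emph{if $\cX=(0,\infty)$ and $\cM$ contains two different exponential laws, then $G_n$ is just the permutation group.} In the second and third cases of the corollary, the two laws would have the same median. In the fourth, their log-likelihood ratio would be a polynomial of degree at most two on $\reals$. But it is strictly monotone and bounded on one side, which no such polynomial is.

Randomization changes the answer. With independent uniform angles $\vartheta_n$, the points $\sqrt{X_n}\,e^{\mathrm{i}\vartheta_n}$ are centered isotropic Gaussians in the plane exactly when the $X_n$ are exponential. Theorem~\ref{thm:growth} with $G_n=\mathrm{O}(2n)$ therefore gives a test martingale for exponentiality with the optimal rate.

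\subsection{Linear models}
Let $\cX=\reals$, and suppose that the groups contain the permutations of observations with equal covariates. By Theorem~\ref{thm:structure}, a transformed response can depend on two of the original responses only if both have covariates with $V_z=\reals$. Suppose also that the responses are independent, with laws $\nu_z$ that depend only on the covariate, and that invariance holds for every $\bz$. Then part~(b) and the Darmois--Skitovich theorem make $\nu_z$ Gaussian in the coordinate $V_z$. So a smooth order-free action that mixes responses always entails normality up to a transformation of the response, as the regression group does.

\subsection{Independence testing}
\citet[Section~5.1]{lardy} ask when joint uniformity of the ranks of several streams is equivalent to their independence. Suppose that the streams are jointly i.i.d., that each has a density, and that each is ranked under its own action as in Theorem~\ref{thm:growth}. Then the empirical law of the rank vectors tends to the uniform law if and only if the streams are independent and each marginal lies in its model. Indeed, by Step~2 of the proof, the limit is the law of a vector $(\Psi_1(X_{1,1}),\Psi_2(X_{2,1}),\dots)$. Each of its coordinates is uniform only if the corresponding marginal lies in the model, and then the corresponding $\Psi$ is injective off a null set. We do not treat streams that are not jointly i.i.d.

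\section{Discussion}\label{sec:disc}

\subsection{The role of the assumptions}
Neither \ref{it:seq} nor \ref{it:order} can be dropped. Consider the involution
\[
\sigma(x,y)=\bigl(\tfrac12(x-y)^2-y,\ \tfrac12(x-y)^2-x\bigr)
\]
of $\reals^2$. It is not monomial. Its fixed set is a parabola through $(0,0)$, $(0,2)$ and $(2,0)$, so it is not affine in any coordinate on $\reals$. It commutes with the swap, so at sample size two it belongs to an order-free group of four elements. Letting it act separately on the pairs $(X_{2i-1},X_{2i})$ gives a smooth sequential action that depends on the order.

Connectedness is needed too. On $\{0,1,2\}$, the groups of all bijections that preserve the sum satisfy \ref{it:seq} and \ref{it:order}, and their model is the family of truncated geometric laws together with its limits.

\subsection{Continuous actions}
\citet{lardy} only require the actions to be continuous. Our proof uses derivatives throughout, and we do not know whether Theorem~\ref{thm:structure} holds with homeomorphisms in place of diffeomorphisms.

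\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:structure}}

We set up notation and state four lemmas. The theorem is then deduced from them, and the lemmas are proved last.

\emph{A single group.} Let $\Omega=\cX^{\cZ\times\nats}$, which holds infinitely many observations for each covariate value. By~\ref{it:order}, every finite $J\subset\cZ\times\nats$ carries a well-defined group $G_J$. It acts on $\Omega$, leaving the other observations alone. The covariate-preserving permutations of $J$ normalize $G_J$, so together with it they generate a compact Lie group $\tilde G_J$ that acts smoothly. By~\ref{it:seq} these groups increase with $J$. Let $\bG$ be their union. Derivatives are always taken in finitely many coordinates, and are the identity in the others.

\emph{Slots.} A \emph{splitting} at $z$ is a diffeomorphism of $\cX$ onto a product of connected manifolds $Y_\alpha$ of positive dimension such that, for each $\alpha$, every even finitary permutation of the $Y_\alpha$-components of the observations $(z,1),(z,2),\dots$ belongs to $\bG$. The product with one factor is a splitting, and no splitting has more than $\dim\cX$ factors. For each $z$, fix a splitting with the largest number of factors. Now $\Omega=\prod_\alpha Y_\alpha^{\nats}$, where different covariates have different indices $\alpha$. We call the factors of this product \emph{slots}, and $\alpha$ the \emph{type} of a slot. For a set $I$ of slots, $Y^I$ is their product.

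A map \emph{involves only} $I$ if it is the product of a map of $Y^I$ and the identity. A map that involves only $I$, and also only $I'$, involves only $I\cap I'$. Every type-preserving bijection between finite sets of slots extends to a finitary permutation that is even on each type, and so lies in $\bG$. Hence an element of $\bG$ can be copied to any other slots of the same types, and the copy lies in $\bG$.

\begin{lemma}\label{lem:rigid}
\begin{enumerate}[label=(\alph*)]
\item Two elements of $\bG$ with the same value and the same derivative at one point are equal.
\item Let $h\in\bG$ fix $\omega$. Suppose that $Dh(\omega)$ is the direct sum of the identity on the tangent space of a slot $s$ and a map of the sum of the other tangent spaces. Then $h$ does not involve $s$.
\end{enumerate}
\end{lemma}

\emph{Replication.} Fix a finite set $I$ of slots and a point $u\in Y^I$. Let $W=T_uY^I$, and for $s\in I$ let $P_s$ be the coordinate projection of $W$ onto the tangent space of $s$. Choose disjoint copies $I\times\{1\},I\times\{2\},\dots$ of $I$ among the slots, and a point $\omega$ that equals $u$ on each copy. The tangent space of the first $m$ copies at $\omega$ is $W\otimes\reals^m$. A linear map of this space, extended by the identity, is \emph{realized at $u$} if it is the derivative at $\omega$ of an element of $\bG$ that fixes $\omega$. By Lemma~\ref{lem:rigid}, this element is unique and involves only the first $m$ copies. The stabilizer of $\omega$ in $\tilde G_J$ is compact. Therefore any finitely many realized maps generate a group with compact closure, and all of that closure is realized within one $\tilde G_J$.

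For an idempotent $P$ of $W$ and an $m\times m$ matrix $\beta$, put
\[
\beta_P=P\otimes\beta+(1-P)\otimes1,\qquad\text{so that}\qquad(\beta\beta')_P=\beta_P\beta'_P .
\]
We identify permutations with their matrices, so the alternating group $\Alt_m$ is a subgroup of $\rB_m$. Call $P$ \emph{permutable} if $\pi_P$ is realized for all $m$ and all $\pi\in\Alt_m$. Call $P$ \emph{rotatable} if, for each $m$, all the $\beta_P$ with $\beta\in\rB_m$ are realized within one $\tilde G_J$. Rotatable idempotents are permutable, and so are the identity and every $P_s$. If $P$ and $Q$ are permutable and commute, then the group commutator of $\pi_P$ and $\sigma_Q$ is $[\pi,\sigma]_{PQ}$. Since $\Alt_m$ is perfect for $m\ge5$, the product $PQ$ is then permutable.

\begin{lemma}\label{lem:two}
If $P$ and $Q$ are permutable and do not commute, there is a rotatable idempotent $P'\ne0$ with $P'=PP'P$.
\end{lemma}

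\begin{lemma}\label{lem:split}
If $P\neq0$ is permutable and $P=P_sPP_s$ for a slot $s$, then $P=P_s$.
\end{lemma}

Call a type, and every slot of that type, \emph{linear} if $P_s$ is rotatable for some slot $s$ of that type, some $I\ni s$ and some $u$.

\begin{lemma}\label{lem:linear}
If $\alpha$ is linear, then $Y_\alpha$ is diffeomorphic to a vector space in such a way that the linear action of $\rB_m$ on any $m$ slots of type $\alpha$ is contained in some $\tilde G_J$. In particular, $P_s$ is rotatable at every $u$ when $s$ is linear.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let the $\cY_{z,j}$ be the nonlinear factors of the splitting at $z$. Let $V_z$ be the product of the linear ones, with the coordinates of Lemma~\ref{lem:linear}. Under the assumption of~(b) we have $\tilde G_J=G_J$. By~\ref{it:seq} and~\ref{it:order}, an element of $\bG$ that involves only the observations in $J$ then lies in $G_J$. So (b) follows from the definition of a splitting and Lemma~\ref{lem:linear}.

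For (a), let $g\in\bG$ involve only the finite set $I$. Take $u\in Y^I$ and put $D=Dg(u)$. The product $g^{\times m}$ of $m$ copies of $g$ lies in $\bG$. Conjugation by it shows that an idempotent $Q$ is permutable (or rotatable) at $gu$ if and only if $D^{-1}QD$ is so at $u$. For $t\in I$ let $Q_t=D^{-1}P_tD$, where $P_t$ is taken at $gu$.

Let $s\in I$ be nonlinear. Then $P_s$ commutes with every $Q_t$, since otherwise Lemmas~\ref{lem:two} and~\ref{lem:split} would make $P_s$ rotatable. Hence each $P_sQ_t$ is permutable. As $\sum_tQ_t=1$, there is a $t$ with $P_sQ_t\ne0$. Lemma~\ref{lem:split} at $u$ gives $P_sQ_t=P_s$. The same lemma at $gu$, applied to $DP_sQ_tD^{-1}$, gives $P_sQ_t=Q_t$. Thus
\begin{equation}\label{eq:monomial}
DP_s=P_tD .
\end{equation}
The slot $t$ is nonlinear, because $Q_t=P_s$ is not rotatable. The map $s\mapsto t$ is injective, so it permutes the nonlinear slots of $I$. For given $s$, the sets of $u$ on which \eqref{eq:monomial} holds, as $t$ varies, are closed and partition the connected manifold $Y^I$. So $t$ does not depend on $u$.

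By \eqref{eq:monomial}, the component $t$ of $g$ has zero derivative along all slots other than $s$. Summing \eqref{eq:monomial} over the nonlinear $s$ shows that the linear components of $g$ have zero derivative along the nonlinear slots. All slots are connected, so $g$ is the product of a monomial map of the nonlinear slots and a diffeomorphism $g_V$ of the product $\mathbb{V}$ of the linear slots.

It remains to show that $g_V$ is affine. Take three copies of $I$. For $\beta\in\rB_3$, let $b\in\bG$ act as $\beta$ on $\mathbb{V}^3$ and trivially elsewhere. Then $b$ fixes every point $(u,u,u)$, and $Dg_V\otimes1$ commutes with $1\otimes\beta$. So $g^{\times3}b$ and $bg^{\times3}$ have the same value and derivative at such a point, and they are equal by Lemma~\ref{lem:rigid}(a). Evaluating the first component at $(v,v',v')\in\mathbb{V}^3$ gives
\[
g_V\bigl(\beta_{11}v+(1-\beta_{11})v'\bigr)=\beta_{11}\,g_V(v)+(1-\beta_{11})\,g_V(v').
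\]
Since $\beta_{11}$ takes every value in $[0,1]$, the map $g_V$ is affine.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
(a) Both elements lie in some $\tilde G_J$. They are therefore isometries of a Riemannian metric on the connected manifold $\cX^J$, obtained by averaging. Such an isometry is determined by its value and derivative at one point.

(b) Choose two further slots $s',s''$ of the same type as $s$ that $h$ does not involve, and change $\omega$ there so that $\omega_{s'}=\omega_{s''}=\omega_s$. Let $c\in\bG$ be a 3-cycle of these slots. Then $h$ and $chc^{-1}$ fix $\omega$ and have the same derivative there, so they are equal. But $chc^{-1}$ does not involve $s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Let $H_m$ be the closure of the group generated by $\pi_P$, $\pi_Q$ and $\pi_1=1\otimes\pi$ for $\pi\in\Alt_m$. It is compact and realized within one $\tilde G_J$, and it fixes $W\otimes\one$ pointwise. Let $\fh$ be the increasing union of the Lie algebras of the $H_m$.

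\emph{Step 1: an inner product.} Let $U=\one^\perp\subset\reals^4$. The group $H_4$ leaves $W\otimes U$ invariant and preserves an inner product on it. Since $\Alt_4$ acts absolutely irreducibly on $U$, this is the tensor product of an inner product on $W$ and the standard one on $U$. The average of $\pi_P$ over $\Alt_4$ is an orthogonal projection of $W\otimes U$, and it equals $(1-P)\otimes1$. So $P$ is self-adjoint, and likewise $Q$. Consequently each $H_m$ consists of orthogonal maps of $W\otimes\reals^m$.

Call $a=(e_k-e_l)/\sqrt2$ a root, and let $r_{P,a}=1-2P\otimes aa^\top$. This is $\pi_P$ for the transposition $\pi=(k\,l)$. Multiplying it by a second transposition on two unused indices gives an element of some $H_m$. It follows that $r_{P,a}$ and $r_{1,a}$ normalize $\fh$, and that $(r_{P,a}r_{Q,b})^2$ lies in some $H_m$ for all roots $a,b$.

\emph{Step 2: an element of infinite order.} Since $P$ and $Q$ do not commute, $PQP$ has an eigenvalue $\lambda\in(0,1)$. For orthogonal projections $E$ and $F$, an eigenvalue $\cos^2\varphi\in(0,1)$ of $EFE$ corresponds to a plane on which $(1-2E)(1-2F)$ is a rotation by $2\varphi$ \citep{halmos}. Hence, if $\langle a,b\rangle\ne0$, the map $r_{P,a}r_{Q,b}$ has an eigenvalue $\zeta$ with
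\[
2+\zeta+\zeta^{-1}=4\lambda\langle a,b\rangle^2 .
\]
Suppose that these maps all have finite order, so that each $\zeta$ is a root of unity. Taking $\langle a,b\rangle=1/2$ shows that $\lambda$ is an algebraic integer. Taking $a=b$ shows that all its conjugates lie in $[0,1]$. The product of the conjugates is then an integer in $(0,1)$, which is absurd.

So some $r_{P,a}r_{Q,b}$ has infinite order. The closed group generated by its square lies in some $H_m$ and has positive dimension, and conjugation by $r_{P,a}$ inverts its elements. This gives a nonzero $\xi$ in the Lie algebra of $H_m$ with $r_{P,a}\xi r_{P,a}=-\xi$. If $\xi(P\otimes1)$ were zero, the skew-adjoint map $\xi$ would commute with $r_{P,a}$. So, writing $\xi=\sum_{k,l\le m}\xi_{kl}\otimes e_ke_l^\top$, we have $C:=\xi_{kl}P\ne0$ for some $k,l$. As $\xi$ is skew-adjoint and vanishes on $W\otimes\one$, we have $\sum_k\xi_{kl}=0$ for each $l$. We may therefore take $k\ne l$.

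\emph{Step 3: rotations.} Choose distinct $k',l'>m$, and now let $a=(e_l-e_{l'})/\sqrt2$ and $b=(e_k-e_{k'})/\sqrt2$. The orthogonal projections $E=P\otimes aa^\top$ and $F=1\otimes bb^\top$ satisfy $EF=0$. The part of $\xi$ that is odd under conjugation by both $1-2E$ and $1-2F$ is $F\xi E+E\xi F$, and it lies in $\fh$. Since $F\xi E=\frac12C\otimes ba^\top$, we obtain
\[
\eta(a):=C\otimes ba^\top-C^*\otimes ab^\top\in\fh .
\]
Conjugate by permutations $\pi_1$ that fix $k$ and $k'$, and take linear combinations. This gives $\eta(a)\in\fh$ for every finitely supported $a$ that has sum zero and vanishes at $k$ and $k'$. For two such vectors,
\[
[\eta(a),\eta(a')]=-S\otimes(aa'^\top-a'a^\top),\qquad S=C^*C .
\]
Conjugating by permutations once more, we get $S\otimes\mathfrak{b}_j\subset\fh$ for every $j$, where $\mathfrak{b}_j\cong\mathfrak{so}(j-1)$ is the Lie algebra of $\rB_j$. For $j\ge4$ we have $[\mathfrak{b}_j,\mathfrak{b}_j]=\mathfrak{b}_j$, so taking brackets gives $S^i\otimes\mathfrak{b}_j\subset\fh$ for all $i\ge1$. The orthogonal projection $P'$ onto the range of $S$ is a polynomial in $S$ without constant term. Hence $P'\otimes\mathfrak{b}_j$ lies in the Lie algebra of some $H_{m'}$. Since $\exp(P'\otimes X)=(\exp X)_{P'}$ and $\rB_j$ is connected, $P'$ is rotatable. Finally, $S=PSP\ne0$ gives $P'=PP'P\ne0$.
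\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $Y$ be the manifold of the slot $s$, and let $x=u_s$. The idempotent $P_s-P$ is permutable, because $\pi_{P_s}=\pi_P\pi_{P_s-P}$. For an even finitary permutation $\pi$, let $\rho(\pi)$ and $\rho'(\pi)$ realize $\pi_P$ and $\pi_{P_s-P}$. By Lemma~\ref{lem:rigid}(b) they involve only those copies of $s$ whose index is moved by $\pi$, so we regard them as maps of $Y^{\nats}$. By Lemma~\ref{lem:rigid}(a), $\rho$ and $\rho'$ are homomorphisms with commuting images, and $\rho(\pi)\rho'(\pi)$ is the permutation $(\pi y)_k=y_{\pi^{-1}k}$.

For $i,j\in\nats$ define $F_{ij}(y)=(\rho(\pi)\rho'(\sigma)y)_1$, where $\pi$ and $\sigma$ are even and $\pi i=\sigma j=1$. Another choice of $\pi$ and $\sigma$ only composes on the left with maps that do not involve the first copy. So $F_{ij}$ is well defined, and for all even $\pi,\sigma$,
\begin{equation}\label{eq:F}
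F_{ii}(y)=y_i,\qquad F_{ij}\circ\rho(\pi)\rho'(\sigma)=F_{\pi^{-1}i,\,\sigma^{-1}j}.
\end{equation}
The function $F_{12}$ depends on finitely many coordinates and is invariant under the even permutations that fix $1$ and $2$. Hence $F_{12}(y)=y_1*y_2$ for a smooth operation $*$ on $Y$. By \eqref{eq:F} with $\pi=\sigma$, we have $F_{ij}(y)=y_i*y_j$ for all $i\ne j$.

Compose the identity $F_{11}*F_{22}=F_{12}$ with $\rho(\pi)\rho'(\sigma)$. This gives $F_{ij}*F_{kl}=F_{il}$ whenever $i\ne k$ and $j\ne l$. The choices $(i,j,k,l)=(1,2,3,4)$ and $(1,2,3,1)$ yield
\[
(y_1*y_2)*(y_3*y_4)=y_1*y_4,\qquad y*y=y .
\]
These identities make $(Y,*)$ a rectangular band, and it is classical that such a band is a Cartesian product \citep[Chapter~1]{howie}. Explicitly, put $q'(y)=y*x$ and $q''(y)=x*y$. Then
\[
q'(y_1*y_2)=q'(y_1),\qquad q''(y_1*y_2)=q''(y_2),\qquad q'(y)*q''(y)=y .
\]
In particular $q'$ and $q''$ are smooth idempotent maps of a connected manifold. Their images $Y'$ and $Y''$ are therefore connected submanifolds \citep[Section~1]{kolar}. The map $(q',q''):Y\to Y'\times Y''$ is a diffeomorphism with inverse $*$.

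By \eqref{eq:F}, $(\rho(\pi)y)_k=y_{\pi^{-1}k}*y_k$. Thus $\rho(\pi)$ permutes the $Y'$-components and fixes the $Y''$-components, and $\rho'(\pi)$ does the reverse. Comparing derivatives, $\dim Y'=\operatorname{rank}P$ and $\dim Y''=\operatorname{rank}(P_s-P)$. These permutations can be copied to any slots of the same type. If $P\neq P_s$, replacing $Y$ by $Y'\times Y''$ would therefore give a splitting with more factors, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Let $P_s$ be rotatable at $u$, and put $Y=Y_\alpha$ and $x=u_s$. By Lemma~\ref{lem:rigid}, for $\beta\in\rB_m$ we obtain a diffeomorphism $\rho(\beta)$ of $Y^m$ that fixes $(x,\dots,x)$ and has derivative $1\otimes\beta$ there. The map $\rho$ is a homomorphism into some $\tilde G_J$. It is continuous, because the derivative at a fixed point is a faithful continuous representation of the compact stabilizer. Hence $\rho$ is a smooth action. By Lemma~\ref{lem:rigid}(a), permutation matrices act as permutations, and block-diagonal matrices with blocks in the groups $\rB_j$ act block by block.

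\emph{Step 1: an equivariant map.} Let $\beta_\theta\in\rB_3$ be the rotation by the angle $\theta$ about $\one$. Its upper left entry is $t(\theta)=(1+2\cos\theta)/3$. At $\theta_0=2\pi/3$ it is a 3-cycle, and $t'(\theta_0)\neq0$. Put
\[
\phi_\theta(y)=\bigl(\rho(\beta_\theta)(y,x,x)\bigr)_1 .
\]
Then $\phi_0=\id$, $\phi_{\theta_0}\equiv x$, $\phi_\theta(x)=x$ and $D\phi_\theta(x)=t(\theta)\,\id$. As in the construction of linear coordinates from homotheties by \citet{grabowski}, we differentiate where the family collapses to a point:
\[
\Phi(y)=\frac{1}{t'(\theta_0)}\,\frac{\partial}{\partial\theta}\phi_\theta(y)\Big|_{\theta=\theta_0}\in T_xY .
\]
The map $\Phi$ is smooth, with $\Phi(x)=0$ and $D\Phi(x)=\id$.

Arrange $3m$ slots in an $m\times3$ array. Applying $\rho(\beta)$ to each column commutes with applying $\rho(\beta_\theta)$ to each row, since the corresponding matrices in $\rB_{3m}$ commute. Take the array with first column $y\in Y^m$ and all other entries $x$, and read off the first column of the result. This gives $\phi_\theta^{\times m}(\rho(\beta)y)=\rho(\beta)\phi_\theta^{\times m}(y)$. Differentiating at $\theta_0$,
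\begin{equation}\label{eq:equiv}
\Phi^{\times m}\circ\rho(\beta)=(1\otimes\beta)\circ\Phi^{\times m}.
\end{equation}
In particular $\Phi\circ\phi_\theta=t(\theta)\Phi$. It remains to show that $\Phi$ is a diffeomorphism.

\emph{Step 2: $\Phi$ is an injective immersion.} We show that the tangent map $T\Phi$ is injective on the tangent bundle $TY$. Let $T\Phi(v)=T\Phi(v')$. Then also $T\Phi(T\phi_\theta v)=T\Phi(T\phi_\theta v')$. For $\theta$ near $\theta_0$, the base points of $T\phi_\theta v$ and $T\phi_\theta v'$ lie in a neighborhood of $x$ on which $\Phi$ is a diffeomorphism onto its image. Hence
\begin{equation}\label{eq:agree}
T\phi_\theta v=T\phi_\theta v'
\end{equation}
for all $\theta$ in an open interval.

Let $0$ denote the zero vector at $x$, and let $H\subseteq\rB_9$ be the stabilizer of $(v,0,0,v',0,0,v',0,0)\in(TY)^9$ under the tangent action. Let $c$ be the 3-cycle $(1\,4\,7)$, and let $\gamma_\theta=\operatorname{diag}(\beta_\theta,\beta_\theta,\beta_\theta)$. Then \eqref{eq:agree} holds if and only if $\gamma_\theta^{-1}c\gamma_\theta\in H$. The subgroup $H$ is closed, so $\theta\mapsto\gamma_\theta^{-1}c\gamma_\theta H$ is a real-analytic curve in $\rB_9/H$. It is constant on an interval, and therefore constant. So \eqref{eq:agree} holds at $\theta=0$, that is, $v=v'$.

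\emph{Step 3: $\Phi$ is onto.} The image of $\Phi$ contains a neighborhood of zero. Given $w\in T_xY$, the vector $(w,-w,\dots,w,-w)/\sqrt{j}$ of length $2j$ thus lies in $\Phi(Y)^{2j}$ for large $j$. Some element of $\rB_{2j}$ maps it to $(w,-w,0,\dots,0)$, and $\Phi(Y)^{2j}$ is $\rB_{2j}$-invariant by \eqref{eq:equiv}. Hence $w\in\Phi(Y)$.

So $\Phi$ is a diffeomorphism, and by \eqref{eq:equiv} it makes the action linear. The action can be copied to any $m$ slots of type $\alpha$. It fixes every point $(y,\dots,y)$, which gives the last claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:models}}

\begin{proof}
\emph{Mixtures.} Clearly every mixture of the stated kind lies in $\mathcal{H}_0$. Conversely, a law in $\mathcal{H}_0$ is exchangeable. By de Finetti's theorem the data are i.i.d.\ given the limit $\nu$ of their empirical measures. A transformation $g\in G_n$ does not change this limit, so $\nu^n$ is almost surely $g$-invariant. Using a countable dense subset of each $G_n$ and continuity, we get $\nu\in\cM$ almost surely.

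\emph{The group $K$.} Let $\Gamma_{ij}$ be the set of diffeomorphisms $\cY_i\to\cY_j$ that are entries of elements of $\bigcup_nG_n$. Entries can be inverted, and they can be composed after aligning the slots by even permutations. Let $K$ be the group of monomial maps of $\cY$ with all entries in these sets. Every $\psi\in\Gamma_{ij}$ is an entry of an element of $K$; if $i\ne j$, use $\psi$, $\psi^{-1}$ and identities.

The subgroup $\prod_j\Gamma_{jj}$ has finite index in $K$, so it suffices to show that each $\Gamma_{jj}$ is a compact Lie group acting smoothly. Let $g$ send the slot $s$ to a slot of the same type by $\psi\in\Gamma_{jj}$. Let $c$ be a 3-cycle of $s$ and two slots of that type that $g$ does not involve. Then $gcg^{-1}$ involves only three slots and has $\psi$ as an entry. Copy it to the first three observations and multiply by a 3-cycle. This gives an element of $G_3$ that maps the block $\cY_j$ of the first observation to itself by $\psi$. So $\Gamma_{jj}$ is a homomorphic image of the closed subgroup of $G_3$ that maps this slot to itself, as required.

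\emph{The Gaussian block.} Write $g_V$ for the affine part of $g$. The compact group $G_n$ has a fixed point in $V^n$, and by permutation invariance it has the form $(w,\dots,w)$. The sets of such $w$ form a decreasing sequence of nonempty affine subspaces, so their intersection $L$ is nonempty. Put the origin of $V$ in $L$. Then every $g_V$ is linear.

A $G_{n+1}$-invariant inner product on $V^{n+1}$ is permutation invariant. It therefore has the form
\[
\sum_iq(v_i,v_i')+q'\Bigl(\sum_iv_i,\sum_iv_i'\Bigr)
\]
with $q$ and $q'$ symmetric. Evaluating it at $(v,-v,0,\dots,0)$ shows that $q$ is positive definite. Pairing $V^n\times\{0\}$ with $\{0\}\times V$ shows that the linear form $q'(\sum_{i\le n}v_i,\cdot)$ is $G_n$-invariant. Hence $\sum_{i\le n}q(v_i,v_i')$ is $G_n$-invariant. The spaces of symmetric forms $q$ with this last property decrease with $n$, so they are eventually constant. Thus there is one inner product on $V$ that makes every $g_V$ orthogonal. Let $\cC$ be the set of linear maps $C$ of $V$ such that $C\otimes1$ commutes with every $g_V$. It is a unital algebra, it is closed under transposition, and $\cC L\subseteq L$.

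\emph{The model.} Let $\nu\in\cM$. Invariance under a 3-cycle of the block $\cY_j$ shows that this block is independent of the rest of the observation. So all blocks are independent. Next take $\beta\in\rB_3$ with no zero entry. For each linear functional on $V$, the first two rows of $\beta$ give two independent linear forms in three i.i.d.\ real variables. By the Darmois--Skitovich theorem \citep[Chapter~3]{kagan}, if two linear forms in independent variables are independent, every variable with nonzero coefficients in both is Gaussian, possibly degenerate. So the $V$-marginal is some $\cN(w,\Sigma)$.

By Theorem~\ref{thm:structure}(a), a law $\nu_1\otimes\dots\otimes\nu_k\otimes\cN(w,\Sigma)$ lies in $\cM$ if and only if each $\psi\in\Gamma_{ij}$ maps $\nu_i$ to $\nu_j$, and each $g_V$ fixes $(w,\dots,w)$ and commutes with $\Sigma\otimes1$. This is \eqref{eq:model}.

\emph{The converse.} Given $K$, $\cC$ and $L$, let $G_n$ be the product of two groups. The first consists of the monomial maps of the $nk$ factors of $\cY^n$ whose entries are entries of elements of $K$. The second consists of the orthogonal maps of $V^n$ that commute with $\cC\otimes1$ and fix $L\otimes\one$ pointwise. These groups satisfy Definition~\ref{def:action}, contain the permutations, and preserve the laws in \eqref{eq:model}.

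They also contain the block permutations and the centered rotations. As above, a law in their model is therefore a product of a $K$-invariant product law and some $\cN(w,\Sigma)$. The orthogonal reflection with fixed space $L\otimes\one$ lies in $G_n$, so $w\in L$. If $O$ is an orthogonal element of the commutant $\cC'$ and $a=(e_1-e_2)/\sqrt2$, then $O\otimes aa^\top+1\otimes(1-aa^\top)$ lies in $G_2$. So $\Sigma$ commutes with $O$. Such $O$ span $\cC'$: symmetric elements are combinations of reflections, and skew elements are derivatives of rotations. By the double commutant theorem, $\Sigma\in\cC$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:growth}}

\begin{proof}
\emph{The score.} Embed $\cX$ as a closed submanifold of some $\reals^D$. Only countably many hyperplanes orthogonal to a given axis meet $\cX$ in a set of positive measure. After a translation, all the dyadic coordinate hyperplanes therefore meet $\cX$ in null sets. Number the half-open unit cubes of the integer grid $0,1,2,\dots$. Put $A(x)=j+\sum_{i\ge1}b_i3^{-i}$, where $j$ is the number of the cube containing $x$, and $b_1,b_2,\dots$ interleaves the binary digits of the fractional parts of the coordinates of $x$. Then $A$ is a Borel injection, it is continuous almost everywhere, and its sublevel sets are relatively compact.

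Write $x=(y_1,\dots,y_k,v)$ in the coordinates of Theorem~\ref{thm:models}. Let $\hat p_n$ be the empirical measure of $X^n$. Fix a data sequence along which $\hat p_n\to p$ weakly and $T_n:=\int|v|^2\rmd\hat p_n\to\int|v|^2\rmd p$. If the latter is finite, we also require that the first and second moments of $v$ converge. Almost every sequence has these properties.

\emph{Step 1: the limit of $\kappa_n$.} Let $g$ be Haar distributed on $G_n$, and let $\hat p_n^g$ be the empirical measure of $gX^n$. The vector $gX^n$ is exchangeable, so $\kappa_n$ is the expectation of $\hat p_n^g$. Its law is unchanged if we apply an independent uniform element of $\rB_n$ to its $V$-part. Conditionally on $g$, the component of the resulting last observation along a unit vector $e\in V$ is distributed as
\begin{equation}\label{eq:poincare}
m_e+s_e\zeta_n .
\end{equation}
Here $m_e$ and $s_e^2$ are the mean and variance of $\langle e,v\rangle$ under $\hat p_n^g$, and $\zeta_n/\sqrt{n-1}$ is a coordinate of a uniform unit vector in $\reals^{n-1}$. The variables $\zeta_n$ have fourth moment at most $3$ and converge in law to $\cN(0,1)$. Since $g_V$ is orthogonal, the sum of $m_e^2+s_e^2$ over an orthonormal basis equals $T_n$.

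Suppose first that $\int|v|^2\rmd p=\infty$. For each $g$, some basis vector has $m_e^2+s_e^2\ge T_n/\dim V\to\infty$. So \eqref{eq:poincare} shows that $\kappa_n(B)\to0$ for every compact $B$.

Suppose now that $\int|v|^2\rmd p<\infty$. Then \eqref{eq:poincare} shows that $\int|v|^4\rmd\kappa_n$ is bounded. Let $K$ act on the disjoint union $\bigsqcup_j\cY_j$ through its entries. Consider the functions
\begin{equation}\label{eq:conserved}
\sum_{j\le k}\varphi(y_j),\qquad\langle l,v\rangle,\qquad\langle v,Cv\rangle,
\end{equation}
where $\varphi$ is a bounded $K$-invariant Borel function on the union, $l\in L$ and $C\in\cC$. By the construction of $K$, $L$ and $\cC$, each of them has the same integral under $\hat p_n^g$ as under $\hat p_n$. Every compact subset of the union lies in a $K$-invariant compact set. Taking indicators of such sets for $\varphi$ shows that $(\kappa_n)$ is tight, and hence so are the random measures $\hat p_n^g$.

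Let $\nu$ be a limit in law of $\hat p_n^g$ along a subsequence. By exchangeability, the first $r$ coordinates of $gX^n$ converge in law to the expectation of $\nu^r$. This limit is $G_r$-invariant for each $r$, so $\nu\in\cM$ almost surely by the first part of the proof of Theorem~\ref{thm:models}. The fourth-moment bound gives uniform integrability. Hence, almost surely, $\nu$ and $p$ give the same integrals to the functions \eqref{eq:conserved} with $\varphi$ continuous; a countable family of $\varphi$ suffices here.

These equations determine $\nu=\nu_1\otimes\dots\otimes\nu_k\otimes\cN(w,\Sigma)$. The measure $\sum_j\nu_j$ on the union is the $K$-average of the sum of the $\cY_j$-marginals of $p$. The mean $w$ is the orthogonal projection of $\int v\,\rmd p$ onto $L$. Using $\cC L\subseteq L$, the covariance $\Sigma\in\cC$ satisfies
\[
\operatorname{tr}(C\Sigma)=\int\langle v-w,C(v-w)\rangle\,\rmd p\qquad\text{for all symmetric }C\in\cC .
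\]
Call this law $\nu_p$. The projection $C$ onto $\ker\Sigma$ lies in $\cC$, and $p$ has a density, so the last display forces $C=0$. Thus $\nu_p$ has a density, and $\kappa_n\to\nu_p$ weakly.

\emph{Step 2: the limit of the ranks.} We show that almost surely the empirical law of $R_1,\dots,R_n$ converges weakly to a law $\lambda$, and we compute its divergence from the uniform law $\mathcal{U}$.

In the case of an infinite second moment, $R_n\le\kappa_n\{A\le t\}\to0$ along the indices with $A(X_n)\le t$. These indices have frequency $p\{A\le t\}$, which tends to one as $t\to\infty$. So $\lambda=\delta_0$ and $\KL(\lambda\|\mathcal{U})=\infty$. In this case we put $\Psi\equiv0$.

In the other case, let $F(t)=\nu_p\{A\le t\}$. This function is continuous, and $A$ is continuous $\nu_p$-almost everywhere. So $\kappa_n\{A\le t\}$ and $\kappa_n\{A<t\}$ converge to $F(t)$ uniformly in $t$. With $\Psi=F\circ A$, we get $R_n-\Psi(X_n)\to0$. Hence $\lambda$ is the law of $\Psi$ under $p$, while the law of $\Psi$ under $\nu_p$ is $\mathcal{U}$. Let $\Delta$ be the countable set of values that $F$ takes more than once. The map $\Psi$ is injective outside the $\nu_p$-null set $\Psi^{-1}(\Delta)$. If this set is also $p$-null, then
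\[
\KL(\lambda\|\mathcal{U})=\KL(p\|\nu_p),
\]
because divergences are invariant under Borel injections. If it is not $p$-null, both sides are infinite.

\emph{Step 3: the lower bound.} Let $N_1,\dots,N_b$ be the counts of $R_1,\dots,R_n$ in $b=2^j$ bins. Then
\[
M_n^{(j)}=b^n\binom{n+b-1}{b-1}^{-1}\binom{n}{N_1,\dots,N_b}^{-1}\ge(n+1)^{-b}\exp\Bigl(\sum_{i\le b}N_i\log\frac{bN_i}{n}\Bigr).
\]
If $\lambda$ has no atoms, the frequencies $N_i/n$ converge. So $\liminf_n n^{-1}\log M_n$ is at least the divergence of $\lambda$ from $\mathcal{U}$ on the $j$th dyadic partition, and this increases to $\KL(\lambda\|\mathcal{U})$ as $j\to\infty$. If $\lambda$ has an atom of mass $\epsilon$, then for all large $n$ some bin has frequency at least $\epsilon/3$. The lower limit is then at least $(\epsilon/3)\log b-\log2$ for every $b$, so it is infinite. In both cases
\begin{equation}\label{eq:lower}
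\liminf_{n\to\infty}\frac1n\log M_n\ge\KL(\lambda\|\mathcal{U})\ge\inf_{\nu\in\cM}\KL(p\|\nu).
\end{equation}
By Step 2, $\KL(\lambda\|\mathcal{U})$ vanishes only if $p=\nu_p\in\cM$.

\emph{Step 4: the upper bound.} Let $\nu\in\cM$ satisfy $\KL(p\|\nu)<\infty$, and let $\ell_n=\prod_{i\le n}(\rmd p/\rmd\nu)(X_i)$. Since $\nu^\infty\in\mathcal{H}_0$, the expectation of $E_n/\ell_n$ under $p$ is at most one. By Markov's inequality and the Borel--Cantelli lemma, $E_n\le n^2\ell_n$ for all large $n$, almost surely. The strong law of large numbers gives $\limsup_n n^{-1}\log E_n\le\KL(p\|\nu)$. Taking the infimum along a sequence of such $\nu$ proves the last claim of the theorem. Applied to $E_n=M_n$, it shows that both inequalities in \eqref{eq:lower} are equalities and that the limit exists. This gives \eqref{eq:rate}, with a positive limit unless $p\in\cM$.
\end{proof}

\end{document}
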